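\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax goodness--of--fit tests for stochastic frontier models\\ based on the local characteristic function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test of the normal/exponential and normal/gamma stochastic frontier models is built from a windowed empirical characteristic function. It keeps its level at every sample size and is consistent without conditions on moments or estimators. We also find its worst--case power over all inefficiency distributions, and prove that no test does better. Uniform detection is possible exactly when the Hellinger distance of the composed error from the null model is of larger order than $(\log n)^{3/8}/\sqrt n$. At that distance the limiting minimax power is obtained in closed form.
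\end{abstract}

\section{Introduction}

Since Aigner, Lovell and Schmidt (1977) and Meeusen and van den Broeck (1977), productive efficiency has commonly been measured through the stochastic frontier model (SFM)
\begin{equation}\label{SFM}
Y=\beta^\top X+v-u .
\end{equation}
Here $Y$ is log--output, $X=(1,\widetilde X)\in\R^d$ contains a constant and the log--inputs, $v$ is noise and $u\ge0$ is inefficiency. Efficiency estimates depend on the laws assumed for $u$ and $v$, so these laws need to be tested.

Early tests, such as those of Schmidt and Lin (1984) and Kopp and Mullahy (1990), check finitely many moments. Wang et al.\ (2011) use a bootstrap Kolmogorov--Smirnov test, and Chen and Wang (2012) use the characteristic function (CF) at finitely many points. Meintanis and Papadimitriou (2022), hereafter MP, integrate a CF identity for exponential inefficiency over the real line. Their main result, Proposition 2.1, asserts consistency against each fixed alternative under conditions on the noise, the regressors and the estimator. Papadimitriou et al.\ (2022) obtain a consistent test for gamma inefficiency of unknown shape from the moment generating function. Cheng et al.\ (2024) allow a nonparametric frontier and heteroskedasticity in tests based on distribution functions. To our knowledge this literature contains no power guarantee that is uniform over the law of $u$, and no bound on what a test can achieve.

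Such questions belong to minimax testing. Sharp results for ellipsoids and related classes are due to Ermakov (1994) and Ingster and Suslina (2003), and Pouet (1999) treats analytic signals. Butucea (2007) gives rates for a simple null hypothesis in a convolution model, with a smooth latent density and $L^2$ separation. With normal noise and unrestricted $u$, the composed error is an arbitrary normal location mixture. Hellinger rates for \emph{estimating} such mixtures under tail conditions are studied by Kim (2014) and Chen and Wu (2026), among others.

In this paper consistency against fixed alternatives is strengthened to uniform consistency at the optimal rate and with the optimal constant. The alternative law of $u$ is subject to no smoothness, support or moment condition, and all parameters are unknown. A new statistic is needed, since that of MP can miss some fixed alternatives. Section \ref{sec2} explains this, defines the test and states the main theorem. Section \ref{sec3} proves the power bounds and Section \ref{sec4} concludes. Four lemmas are proved in Appendices \ref{appA} and \ref{appB}.

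\section{Goodness--of--fit tests}\label{sec2}

We observe independent copies $(X_j,Y_j)$, $j=1,\dots,n$, of $(X,Y)$, with $n\ge3$, and put $L=\log n$. Throughout, $\widetilde X$ is not concentrated on a hyperplane; for $d=1$ this condition is void. Given a Borel set $\Theta\subset(0,\infty)^3$, the null hypothesis is
\begin{equation}\label{null}
\begin{split}
\mathcal H_0:\ &\text{\eqref{SFM} holds with $X,v,u$ independent, } v\sim\mathcal N(0,\sigma^2),\ u\sim{\rm Gamma}(\kappa,\theta),\\
&\text{for some }\beta\in\R^d\text{ and }\eta=(\kappa,\theta,\sigma)\in\Theta .
\end{split}
\end{equation}
Here $\kappa$ is the shape and $\theta$ the scale. The two models tested by MP have $\kappa=1$ and $\kappa=2$. Let $f_\eta$ and $F_\eta$ be the null density and distribution function of $Z=u-v$, and write $Z(b)=b^\top X-Y$ and $Z_j(b)=b^\top X_j-Y_j$. If $Z$ has density $g$, its distance from the null model is
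\[
\rho(g,\Theta)=\inf_{\mu\in\R,\ \eta\in\Theta}H\big(g,f_\eta(\cdot-\mu)\big),\qquad H^2(g,f)=\int(\sqrt g-\sqrt f)^2 .
\]

\subsection{The integrated test for exponential inefficiency}

With standardized residuals $e_j=(Y_j-\widehat\beta^\top X_j)/\widehat\theta$, the statistic of MP is
\[
T_{n,\lambda}=n\int\Big(\frac1n\sum_{j=1}^n\{\sin(te_j)+t\cos(te_j)\}\Big)^2e^{-\lambda|t|}\,dt .
\]
Take $d=1$, $v\sim\mathcal N(0,1)$ and $\Theta=\{1\}\times(0,\infty)^2$. We use the moment estimators, which MP allow: $\widehat\theta=|m_3/2|^{1/3}$ and $\widehat\beta=\overline Y+\widehat\theta$, with $m_3$ the third central sample moment. Let $E$ be a unit exponential variable.

\begin{proposition}\label{old}
{\rm(a)} If $u=E+U$ with $U$ independent and uniform on $[0,2]$, then $T_{n,\lambda}=O_P(1)$ although $\mathcal H_0$ is false.

{\rm(b)} Let $u$ be $E$, replaced by $2L$ with probability $p_n=n^{-1/2}L^{-4}$. Then $\rho^2(g,\Theta)\ge p_n/2$ for large $n$, but $T_{n,\lambda}$ differs by $o_P(1)$ from its value on the null sample without replacements.
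\end{proposition}

\begin{proof}
The function $e\mapsto\sin(te)+t\cos(te)$ and its derivative are bounded by $(1+|t|)^2$.

(a) The estimators are within $O_P(n^{-1/2})$ of $1$ and $\beta-1$. The CF of $e=v-(U-1)-E$ is a real function divided by $1+it$, so $\E\{\sin(te)+t\cos(te)\}=0$ for all $t$. Hence $T_{n,\lambda}=O_P(1)$. This CF has zeros, which no null CF has.

(b) The replacement moves $O_P(np_n)$ observations by $O_P(L)$. It changes the first three sample moments, and so the estimators, by $o_P(n^{-1/2})$. This gives the claim on $T_{n,\lambda}$. Null laws with $H^2\le p_n$ have parameters tending to those of $E-v$, by Lemma \ref{basic}(iv) below. They give mass at most $1/n$ to $[3L/2,\infty)$, whereas $g$ gives it mass $(1+o(1))p_n$.
\end{proof}

Example (a) satisfies conditions (C1)--(C4) of MP, so the divergence asserted in their Proposition 2.1 can fail. The identity they use characterizes the exponential law among nonnegative variables, and a shift of the intercept destroys nonnegativity. Example (b) shows a second weakness, which is that changes in the tail go unnoticed at distance nearly $n^{-1/4}$.

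\subsection{Tests for the composed error based on the local CF}

We compute the CF in a moving window and weight it by $f_\eta^{-1/2}$. Fix $s>0$, the smallest standard deviation of the noise against which optimal power is wanted. Fix a real $C^\infty$ function $\omega$ supported in $[-1,1]$ with $\int\omega^2=1$. Fix also a nondecreasing $C^\infty$ function $\zeta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\[
a_\eta=2\zeta(nf_\eta/L^{2/3})-\zeta(nf_\eta/L^4),\qquad m_\eta=a_\eta/\sqrt{f_\eta}.
\]
For large $n$, the factor $a_\eta$ is $1$ in the bulk of the distribution, $2$ near its edges and $0$ in the far tails. For $\vartheta=(b,\eta)$ define
\[
V_n(x,t;\vartheta)=\frac1n\sum_{j=1}^ne^{itZ_j(b)}\omega(Z_j(b)-x)\,m_\eta(Z_j(b))-\int e^{itz}\omega(z-x)m_\eta(z)f_\eta(z)\,dz .
\]

The null density near $x>0$ is about $e^{-x/\theta}$, and the noise damps squared amplitudes at frequency $t$ by $e^{-s^2t^2}$. This suggests using only the pairs with $x/\theta+s^2t^2\le L$. We enlarge that region slightly. Let $h(x)=1$ for $x\ge0$ and $h(x)=L^{-1/2}$ for $x<0$, and set
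\begin{gather*}
\Lambda(x)^2=\frac1{s^2}+\frac1{h(x)^2\log L},\qquad
\tau(x)=\Lambda(x)\big\{(L-x_+/\theta)_+^{1/2}+L^{1/4}\big\},\\
\Omega_\eta=\{(x,t):\ -2\sigma\sqrt L\le x\le2\theta L,\ |t|\le\tau(x)\}.
\end{gather*}
The part with $x<0$ has area $O(L^{3/2}/\sqrt{\log L})$. Integration over $x\ge0$ therefore gives
\begin{equation}\label{area}
\frac{|\Omega_\eta|}{2\pi}=(1+o(1))K(\theta),\qquad K(\theta)=\frac{2\theta}{3\pi s}L^{3/2}.
\end{equation}
The main statistic is
\begin{equation}\label{ts}
T_n(\vartheta)=\frac n{2\pi}\iint_{\Omega_\eta}|V_n(x,t;\vartheta)|^2\,dx\,dt .
\end{equation}

Two checks are added. The first counts residuals in the far tails. Let $R_n(\vartheta)=\infty$ if $nf_\eta(Z_j(b))<3L^{2/3}$ for more than $L^{7/10}$ indices $j$, and $R_n(\vartheta)=T_n(\vartheta)$ otherwise. When $\vartheta$ is the true value, the law of $R_n(\vartheta)$ depends on $\eta$ only. For $\alpha\in(0,1)$, let $c_n(\eta)\le\infty$ be its quantile of order $1-\alpha+\alpha/n$. The second check is
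\[
\KS_n(\vartheta)=\sup_{Q,z}\Big|\frac1n\sum_{j=1}^n1\{X_j\in Q\}\big(1\{Z_j(b)\le z\}-F_\eta(z)\big)\Big|,
\]
where $Q$ runs over the closed half--spaces of $\R^d$. Put $\delta_n^2=(2n)^{-1}\log\{2n(n+1)^{d+1}/\alpha\}$. The test is\footnote{The acceptance region is a projection of a Borel set, hence universally measurable.}
\begin{equation}\label{test}
\text{reject $\mathcal H_0$ if every $\vartheta\in\R^d\times\Theta$ has $R_n(\vartheta)>c_n(\eta)$ or $\KS_n(\vartheta)>\delta_n$.}
\end{equation}

\begin{rem}
The quadratic form in \eqref{ts} is that of a time--frequency localization operator (Daubechies, 1988), whose effective dimension is an area divided by $2\pi$. Separate treatment of bulk and tail is used by Balakrishnan and Wasserman (2019). Rejecting at every value of a nuisance parameter is a classical device; see Berger and Boos (1994). Here it costs no power in the limit.
\end{rem}

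\subsection{Level, consistency and minimax power}

Fix the law of $X$. Let $\mathcal A_n$ consist of all models \eqref{SFM} in which $X,v,u$ are independent, $\beta$ is arbitrary, $v$ is centered normal with variance at least $s^2$, $u\ge0$ has \emph{any} law, and $\rho(g,\Theta)\ge\rho_n$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{thm}\label{main}
{\rm(a)} For every $n\ge3$, the test \eqref{test} rejects with probability at most $\alpha$ under $\mathcal H_0$.

{\rm(b)} Let $(X,Y)$ have any fixed law. Almost surely the test rejects for all large $n$, unless some $Z(b)$ is independent of $X$ and has a law that is a weak limit of translates of the $F_\eta$, $\eta\in\Theta$. For compact $\Theta$ this exception is exactly $\mathcal H_0$.

{\rm(c)} Let $\E\|X\|^p<\infty$ for some $p>2$, and let $n\rho_n^2/(\log n)^{3/4}\to\gamma\in(0,\infty)$. Suppose that $\Theta$ lies in a compact subset of $(0,\infty)^2\times[s,\infty)$, and put $\bar\theta=\sup_\Theta\theta$. Then
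\begin{equation}\label{power}
\lim_{n\to\infty}\ \inf_{\PP\in\mathcal A_n}\PP(\text{reject})=\Phi\Big(2\gamma\sqrt{3\pi s/\bar\theta}-z_\alpha\Big).
\end{equation}
For every sequence of tests of level $\alpha$, the upper limit of this infimum is at most the right--hand side.

{\rm(d)} Keep the conditions on $X$ and $\rho_n$, but let $\Theta$ be arbitrary. Fix $\eta_0\in\Theta$ with $\sigma_0>s$, and restrict $\mathcal A_n$ by $\rho(g,\{\eta_0\})\le\bar\rho_n$, where $2\rho_n\le\bar\rho_n\to0$. Both conclusions of {\rm(c)} then hold with $\theta_0$ in place of $\bar\theta$.
\end{thm}

\begin{proof}
(a) Take the true $\vartheta$ and condition on the $X_j$. Half--spaces select at most $(n+1)^{d+1}$ subsets of the sample. By the Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990), each subset produces a value above $\delta_n$ with probability at most $2e^{-2n\delta_n^2}$. So $\PP(\KS_n>\delta_n)\le\alpha/n$, while $\PP(R_n>c_n)\le\alpha-\alpha/n$.

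(b) Put $\KS(\vartheta)=\sup_{Q,z}|\PP(X\in Q,Z(b)\le z)-\PP(X\in Q)F_\eta(z)|$. By the Vapnik--Chervonenkis inequality, under any law of $(X,Y)$,
\begin{equation}\label{VC}
\PP\Big(\sup_\vartheta|\KS_n(\vartheta)-\KS(\vartheta)|>C_d\sqrt{L/n}\Big)\le n^{-2}.
\end{equation}
If $\inf_\vartheta\KS(\vartheta)>0$, the Borel--Cantelli lemma gives the claim. Otherwise take $\vartheta_k$ with $\KS(\vartheta_k)\to0$, and let $\widetilde b_k$ be its slope vector. Along a subsequence, $(\widetilde b_k^\top\widetilde X-Y)/\max(1,\|\widetilde b_k\|)$ converges pointwise. The limit is independent of every linear form in $X$. Its joint CF with $X$ thus factorizes, so it is independent of $X$. If $\|\widetilde b_k\|\to\infty$, the limit is a nondegenerate linear form in $\widetilde X$, which is impossible. So we may assume $\widetilde b_k\to\widetilde b$. Then $\widetilde b^\top\widetilde X-Y$ is independent of $X$, and its law is the limit of translates of $F_{\eta_k}$.

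Parts (c) and (d) are proved in Section \ref{sec3}.
\end{proof}

\begin{rem}
By monotonicity in $\rho_n$, the test is uniformly consistent in the setting of (c) when $\sqrt n\rho_n/(\log n)^{3/8}\to\infty$. When this ratio tends to zero, no test has limiting worst--case power above $\alpha$. The bound \eqref{power} tends to $\alpha$ as $s\to0$ or $\bar\theta\to\infty$, so neither restriction can be dropped from (c). Part (d) says that the same test attains the best constant at each $\theta_0$ without knowing it.
\end{rem}

\begin{rem}
Part (b) covers a nonlinear frontier, heteroskedasticity, and errors without moments. For the normal/exponential model with unrestricted parameters, the only limits outside $\mathcal H_0$ have $\theta=0$ or $\sigma=0$. The proofs of (a) and (b) do not use the form of $f_\eta$, so they also apply to other noise and inefficiency families with positive composed densities.
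\end{rem}

\section{Power of the tests}\label{sec3}

In this section $n$ is large and, unless stated otherwise, $\eta$ ranges over a fixed compact subset of $(0,\infty)^3$. Positive constants $c,C$ may change from line to line. They, and all $o(\cdot)$ terms, are uniform in $\eta$ and in the alternative. Let $\phi_s$ be the $\mathcal N(0,s^2)$ density, and let $\mathcal G$ be the convex class of densities $\phi_s*G$, with $G$ any probability law on $\R$. Under $\mathcal A_n$ every $Z(b)$ has its density in $\mathcal G$.

\subsection{Auxiliary results}

\begin{lemma}\label{basic}
Write $f=f_\eta$ and $F=F_\eta$.

{\rm(i)} For $z\ge-3$, $f(z)\asymp(1+|z|)^{\kappa-1}e^{-z/\theta}$. For $z\le0$, $f'(z)/f(z)\ge|z|/\sigma^2$ and $f(z)\ge ce^{-Cz^2}$. Also $\min(F,1-F)\le Cf$, and $\int_{\{f\le y\}}f\le Cy$ for $y>0$.

{\rm(ii)} For $g\in\mathcal G$, $\log(g+1/n)$ is Lipschitz with constant $C\sqrt L$. The first and second derivatives of $f_\eta(z)$ in $(z,\eta)$ are bounded in $L^1(dz)$, and pointwise by $L^C(f+1/n)$.

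{\rm(iii)} If $\sup_z|F_{\eta'}(z-\mu)-F_\eta(z)|\le CL/\sqrt n$, then $|\mu|+\|\eta'-\eta\|\le C'L^5/\sqrt n$.

{\rm(iv)} For arbitrary $\eta_k\in(0,\infty)^3$, weak convergence of $F_{\eta_k}(\cdot-\mu_k)$ to $F_\eta$ implies $(\mu_k,\eta_k)\to(0,\eta)$.
\end{lemma}

\begin{lemma}\label{clt}
Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ in a real separable Hilbert space, where the law and the space may depend on $n$. Put $\Sigma=\E\,\xi\otimes\xi$ and $\G=n^{-1/2}\sum_j(\xi_j-\E\xi)$. Suppose that $\|\Sigma\|=o(D)$ and $\E\|\xi\|^4=o(nD^2)$ for some $D=D_n>0$. Then
\[
\|\G\|^2=\tr\Sigma+U_n+o_P(D),\qquad \E U_n=0,\quad \E U_n^2\le2\tr\Sigma^2 .
\]
If also $\tr\Sigma^2\asymp D^2$, then $U_n/\sqrt{2\tr\Sigma^2}\to\mathcal N(0,1)$ in law.
\end{lemma}

Now let $f=f_\eta$ with $\sigma\ge s$, let $a=a_\eta$ and $m=m_\eta$, and let $\Omega=\Omega_{\eta'}$ with $\|\eta'-\eta\|\le1/L$. We work in the real Hilbert space of functions $V\in L^2(\Omega,dx\,dt/2\pi)$ with $V(x,-t)=\overline{V(x,t)}$. Put
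\[
\chi_z(x,t)=e^{itz}\omega(z-x),\qquad \mathcal V\psi=\int\chi_z\psi(z)\,dz,\qquad k(z)=\|\chi_z\|^2,\qquad B=\int a^2k .
\]
By Plancherel's theorem $\mathcal V$ would be an isometry on $L^2(\R)$ if $\Omega$ were $\R^2$. Hence $\|\mathcal V\|\le1$. Moreover $\int k=|\Omega|/2\pi$, $k\le L$, and $k(z)\le C\sqrt L$ for $z\ge1$.

For $Z$ with density $g\in\mathcal G$, put $\xi=m(Z)\chi_Z$, $\Sigma=\E\,\xi\otimes\xi$ and
\[
\psi=m(g-f),\qquad\Delta=n\|\mathcal V\psi\|^2,\qquad D=\Delta+L^{3/4},\qquad H=H(g,f).
\]
The next lemma is the central step. It shows that almost none of the signal lies outside $\Omega$.

\begin{lemma}\label{band}
If $nH^2\le L^2$, then $n\|\psi\|_2^2\le\Delta+1$.
\end{lemma}

\begin{lemma}\label{drift}
Suppose that
\begin{equation}\label{tail}
n\int_{\{nf<2L^{2/3}\}}g\le2L^{7/10}.
\end{equation}
{\rm(i)} Then $\Delta\ge(4-o(1))\min(nH^2,L^2)-o(L^{3/4})$ and $\|\Sigma\|=o(D)$.

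\noindent{\rm(ii)} If also $\Delta\le L^2$, then $\tr\Sigma\ge B-o(D)$, $\tr\Sigma^2=K(\theta)+o(D^2)$ and $\E\|\xi\|^4=o(nD^2)$.
\end{lemma}

Under the null hypothesis take $g=f$ and $\eta'=\eta$, and write $B_\eta$ for $B$. By Lemma \ref{basic}(i), condition \eqref{tail} holds and the tail count has mean $O(L^{2/3})$. So $R_n=T_n=\|\G\|^2$ with probability tending to one. Since $\Delta=0$ and $\tr\Sigma=B_\eta$, Lemmas \ref{clt} and \ref{drift} give, uniformly in $\eta$,
\begin{equation}\label{crit}
c_n(\eta)=B_\eta+(z_\alpha+o(1))\sqrt{2K(\theta)} .
\end{equation}

\subsection{Power of the proposed test}\label{upper}

Assume the conditions of Theorem \ref{main}(c), and take any sequence of laws in $\mathcal A_n$. We may pass to subsequences. By \eqref{VC}, with probability tending to one $\KS_n>\delta_n$ everywhere outside the deterministic set
\[
\Xi=\{\vartheta\in\R^d\times\Theta:\ \KS(\vartheta)\le L/\sqrt n\}.
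\]
We may therefore assume that $\Xi$ is nonempty.

\medskip\noindent\emph{Step 1: $\Xi$ is small.} There is $\delta>0$ such that each unit vector $e$ has a number $y$ with
\[
\PP(e^\top\widetilde X<y)>\delta,\qquad \PP(e^\top\widetilde X>y+\delta)>\delta.
\]
Indeed such $y,\delta$ exist for each $e$, they remain valid near $e$, and the sphere is compact. For $\vartheta\in\Xi$ write $b-\beta=(b_0,b_1)$, with $b_0$ the intercept part. If $b_1\ne0$, take $e=b_1/\|b_1\|$ and condition on $e^\top\widetilde X\le y$ and on $e^\top\widetilde X\ge y+\delta$. With $z'=z-b_0-y\|b_1\|$, this gives for all $z$
\begin{equation}\label{slope}
\PP(Z\le z')\le F_\eta(z)+\frac L{\delta\sqrt n},\qquad
\PP(Z\le z'-\delta\|b_1\|)\ge F_\eta(z)-\frac L{\delta\sqrt n}.
\end{equation}
Hence $F_\eta(\delta\|b_1\|)-F_\eta(0)\le2L/(\delta\sqrt n)$, and so $\|b_1\|\le CL/\sqrt n$. As $g$ is bounded, it follows that $\sup_z|\PP(Z+b_0\le z)-F_\eta(z)|\le CL/\sqrt n$. By Lemma \ref{basic}(iii), $\Xi$ has diameter at most $r_n=CL^5/\sqrt n$.

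Let $\eta'$ be the coordinatewise infimum of $\eta$ over $\Xi$, and take all norms on $\Omega=\Omega_{\eta'}$. For $\vartheta\in\Xi$ we have $\Omega\subset\Omega_\eta$, so
\[
T_n(\vartheta)\ge\|\bar V(\vartheta)+\G(\vartheta)\|^2,\qquad \bar V=\sqrt n\,\E V_n,\quad\G=\sqrt n\,V_n-\bar V .
\]
Choose $\vartheta^*=(b^*,\eta^*)\in\Xi$ with $\|\bar V(\vartheta^*)\|^2\le\inf_\Xi\|\bar V\|^2+1$. From now on $\Delta,D,B,H,\Sigma$ refer to $f_{\eta^*}$ and the density $g^*$ of $Z(b^*)$. In particular $\Delta=\|\bar V(\vartheta^*)\|^2$. Both $|\Omega_\eta|$ and $a_\eta(z)$ are Lipschitz in $\eta$ with constant $L^C$, so $B_\eta=B+o(1)$ on $\Xi$. Let $\mathcal B$ be the ball of radius $r_n$ about $\vartheta^*$. By Lemma \ref{basic}(ii),
\begin{equation}\label{osc}
\log\{f_\eta(Z(b))+1/n\}\ \text{ varies by at most }L^Cn^{-1/2}\|X\|\text{ over }\mathcal B .
\end{equation}

\medskip\noindent\emph{Step 2: the signal is large.} Suppose that \eqref{tail} fails for $g^*$. With probability tending to one, more than $L^{7/10}$ indices then have $nf_{\eta^*}(Z_j(b^*))<2L^{2/3}$. By \eqref{osc} and $\max_j\|X_j\|=O_P(n^{1/p})$, we get $R_n=\infty$ throughout $\Xi$, and the test rejects. So assume \eqref{tail}.

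The density $g^*$ is a translate of the convolution of $g$ with the law of $W=b_1^{*\top}(\widetilde X-\E\widetilde X)$. Put $W'=W1\{|W|\le1\}$ and let $W''$ be an independent copy of $W'$. Then $\PP(W\ne W')\le\E|W|^p=o(1/n)$ and $|\E W'|\le\E W^2$. The $\chi^2$ divergence of $\phi_s*{\rm law}(W')$ from $\phi_s$ is
\[
\E\exp(W'W''/s^2)-1\le C(\E W^2)^2=o(1/n).
\]
Convolution does not increase Hellinger distance. So $g^*$ is within $o(n^{-1/2})$ of a translate of $g$, and $H\ge(1-o(1))\rho_n$. Lemma \ref{drift}(i) now gives
\begin{equation}\label{signal}
\Delta\ge(4\gamma-o(1))L^{3/4},\qquad D\asymp\Delta .
\end{equation}

\medskip\noindent\emph{Step 3: linearization.} Let $\Upsilon=\sup_{\mathcal B}\{1+nf_\eta(Z(b))\}^{-1/2}\le1$. By Lemma \ref{basic}(ii), the derivatives of order $l=1,2$ of $\vartheta\mapsto m_\eta(Z(b))\chi_{Z(b)}$ have norm at most $L^C\sqrt n\,\Upsilon\|X\|^l$ on $\mathcal B$. Those of the centering term $\mathcal V(m_\eta f_\eta)$ have norm at most $L^C$.

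Since $\vartheta^*\in\Xi$, the event
\[
n^{-1/2}\le F_{\eta^*}(Z(b^*))\le1-n^{-1/2},\qquad\|X\|\le n^{1/4},
\]
has probability $1-O(L/\sqrt n)$. On it $\Upsilon\le Cn^{-1/4}$, by Lemma \ref{basic}(i) and \eqref{osc}. H\"older's inequality then gives $\E\,\Upsilon\|X\|^2\le n^{-2\iota}$ for some $\iota\in(0,1/8)$.

Expand $\bar V$ and $\G$ to first order about $\vartheta^*$. The suprema over $\mathcal B$ of the remainders have mean at most $L^Cnr_n^2n^{-2\iota}$. The supremum of the linear term of $\G$ has root mean square at most $L^Cr_n\sqrt n\,n^{-\iota}$. Let $\Pi$ be the orthogonal projection on the span of $\bar V(\vartheta^*)$ and its $d+3$ partial derivatives, and put $\G^*=\G(\vartheta^*)$. We obtain
\[
\sup_{\mathcal B}\|\bar V-\Pi\bar V\|\le L^Cn^{-\iota},\qquad\sup_{\mathcal B}\|\G-\G^*\|=O_P(L^Cn^{-\iota}).
\]
Also $\E\|\Pi\G^*\|^2\le(d+4)\|\Sigma\|=o(\Delta)$, and $\|\Pi\bar V(\vartheta)\|^2\ge(1-o(1))\Delta$ on $\Xi$. The cross term $\langle\Pi\bar V,\G^*\rangle$ is at most $\|\Pi\bar V\|\,\|\Pi\G^*\|$ in absolute value. Therefore
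\begin{equation}\label{infT}
\inf_\Xi\sqrt{T_n}\ \ge\ \big\{\|\G^*\|^2+(1-o_P(1))\Delta\big\}^{1/2}-o_P(1/L).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} The critical points are $O(L^{3/2})$. If $\Delta>L^2$, then \eqref{infT} shows that the power tends to one. If $\Delta\le L^2$, combine \eqref{crit} and \eqref{infT} with Lemmas \ref{clt} and \ref{drift}(ii). The power is then at least
\[
\PP\Big(U_n+(1-o_P(1))\Delta>z_\alpha\sqrt{2K(\theta^*)}\Big)-o(1).
\]
When $\Delta/L^{3/4}\to\infty$, we have $\E U_n^2=o(\Delta^2)$ and this tends to one. When $\Delta/L^{3/4}$ is bounded, it equals $\Phi(\Delta/\sqrt{2K(\theta^*)}-z_\alpha)+o(1)$. Finally, \eqref{signal} and \eqref{area} give
\[
\Delta/\sqrt{2K(\theta^*)}\ge2\gamma\sqrt{3\pi s/\theta^*}-o(1).
\]
As $\theta^*\le\bar\theta$, the lower limit of the power is at least the right--hand side of \eqref{power}.

In the setting of (d), subtracting the inequalities \eqref{slope} shows that every interval of length $\delta\|b_1\|$ contains $Z$ with probability $o(1)$. The law of $Z$ approaches a translate of $F_{\eta_0}$, so $b_1\to0$ uniformly on $\Xi$. Lemma \ref{basic}(iv) then gives $\eta\to\eta_0$ uniformly on $\Xi$. The proof above applies on a compact neighborhood of $\eta_0$, with $\theta^*\to\theta_0$. \qed

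\subsection{A bound for all tests}

We use a prior with random signs, as in Ingster and Suslina (2003). The difficulty is to find nearly $K(\theta)$ orthogonal perturbations that all come from genuine inefficiency distributions.

Fix $\eta\in\Theta$, an integer $N\ge4$ and $\delta\in(0,1/2)$; constants may now depend on these. Write $f=f_\eta=\phi_s*g_0$. Here $g_0$ is the gamma density convolved with $\mathcal N(0,\sigma^2-s^2)$, so $g_0(y)\asymp y^{\kappa-1}e^{-y/\theta}$ for $y\ge1$. Let $\|\cdot\|_f$ be the norm of $L^2(f)$.

\medskip\noindent\emph{Step 1: perturbations.} For $i=1,\dots,N-3$ put
\[
I_i=\Big[\frac{(i-1)\theta L}N+2L^{2/3},\ \frac{i\theta L}N\Big],\qquad s^2t_i^2=\Big(1-\frac{i+2}N\Big)L,\quad t_i>0 .
\]
Fill $I_i$ with as many consecutive cells of length $\pi/t_i$ as possible. Consider the functions $\nu$ that are constant on each cell and zero elsewhere. They form a space of dimension $(\lambda_N+o(1))K(\theta)$, where
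\[
\lambda_N=\frac3{2N}\sum_{i=1}^{N-3}\Big(1-\frac{i+2}N\Big)^{1/2}\longrightarrow1\qquad(N\to\infty).
\]
With $r_\nu=(\phi_s*\nu)/f$ and $\iota=1/(3N)$, we claim that
\begin{equation}\label{inv}
\|r_\nu\|_\infty\le\|\nu/g_0\|_\infty\le n^{1/2-\iota}\|r_\nu\|_f .
\end{equation}

The first inequality is clear. For the second, normalize $\|\nu/g_0\|_\infty=1$, and let $\nu_i$ be the restriction of $\nu$ to a block $I_i$ on which the supremum is $1$. Then $\|\nu_i\|_2\ge L^{-C}n^{-i/N}$. The Fourier transform of $\nu_i$ is a trigonometric polynomial of period $2t_i$ times the transform of one cell. On $[-t_i,t_i]$ the modulus of the latter is at least $2/\pi$ times its value at zero. Parseval's identity gives
\[
\|\phi_s*\nu_i\|_2\ge(2/\pi)e^{-s^2t_i^2/2}\|\nu_i\|_2 .
\]
Restrict this norm to the $L^{2/3}$--neighborhood of $I_i$, and replace $\nu_i$ by $\nu$. Since $\nu$ is bounded and the blocks are $2L^{2/3}$ apart, the error is $O(e^{-cL^{4/3}})$. On this neighborhood $f\le L^Cn^{-(i-1)/N}$. Hence
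\[
\|r_\nu\|_f\ge L^{-C}n^{(i-1)/(2N)}\,n^{-1/2+(i+2)/(2N)}\,n^{-i/N}=L^{-C}n^{-1/2+1/(2N)},
\]
which proves \eqref{inv}.

Impose five linear constraints: $\int\nu=0$, and $\int r_\nu\,\partial f=0$ for the derivatives $\partial$ in $z,\kappa,\theta,\sigma$. Let $e_1,\dots,e_M$ be an orthonormal basis in $L^2(f)$ of the remaining functions $r_\nu$. By \eqref{inv} the map $\nu\mapsto r_\nu$ is injective, so $M=(\lambda_N+o(1))K(\theta)$. For $\varsigma\in\{-1,1\}^M$ put
\[
r=\frac\lambda{\sqrt n}\sum_{l=1}^M\varsigma_le_l,\qquad M\lambda^2=4(1+\delta)n\rho_n^2,\qquad g_\varsigma=f(1+r).
\]
By \eqref{inv}, $r=r_\nu$ with $\|r\|_\infty\le\|\nu/g_0\|_\infty\le L^Cn^{-\iota}$. So $g_0+\nu$ is a probability density and $g_\varsigma=\phi_s*(g_0+\nu)$. Moreover $H(g_\varsigma,f)=(\sqrt{1+\delta}+o(1))\rho_n$.

\medskip\noindent\emph{Step 2: separation.} Let $f_1$ be a translate of a null density with $H(g_\varsigma,f_1)\le2\rho_n$. By Lemma \ref{basic}(iv) and (iii), its parameters are within $CL^5/\sqrt n$ of those of $f$. Taylor's formula and the constraints give $|\int r(f_1-f)|\le C\|r\|_\infty L^{10}/n=o(1/n)$. By the Cauchy--Schwarz inequality,
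\[
\|r\|_f^2-o(1/n)\le\int r(g_\varsigma-f_1)\le H(g_\varsigma,f_1)\big(2\|r\|_f+C\rho_n\|r\|_\infty\big).
\]
Thus $\rho(g_\varsigma,\Theta)\ge(\sqrt{1+\delta}-o(1))\rho_n$.

If $\sigma=s$, then $g_0+\nu$ is supported on $[0,\infty)$ and defines a model in $\mathcal A_n$. If $\sigma>s$, condition $g_0+\nu$ on $[-L,\infty)$ and add $L$ to both the inefficiency and the intercept. This changes the law of one observation by $O(e^{-cL^2})$ in total variation. The result is a model in $\mathcal A_n$, and the change can be ignored below. For $\eta=\eta_0$ these models also meet the restriction in (d).

\medskip\noindent\emph{Step 3: the likelihood ratio.} Fix $\beta$ and let $\varsigma$ be uniform. Let $\mathcal L$ be the likelihood ratio of the resulting mixture to the null law. Work under the null law, and put $W_l=n^{-1/2}\sum_je_l(Z_j)$. By \eqref{inv}, each average $n^{-1}\sum_je_l(Z_j)e_{l'}(Z_j)$ has variance at most $n^{-2\iota}$. So $\sum_jr(Z_j)^2=M\lambda^2+o_P(1)$ uniformly in $\varsigma$. Expanding $\log(1+r)$ and averaging over the signs gives
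\begin{align*}
\log\mathcal L&=\sum_l\{\log\cosh(\lambda W_l)-\lambda^2/2\}+o_P(1)\\
&=\frac{\lambda^2}2\sum_l(W_l^2-1)-\frac{\lambda^4}{12}\sum_lW_l^4+O\Big(\lambda^6\sum_lW_l^6\Big)+o_P(1).
\end{align*}
Here $\lambda\to0$ and $M\lambda^4/2\to A^2$, where $A=2\gamma(1+\delta)\sqrt{3\pi s/(\lambda_N\theta)}$.

Apply Lemma \ref{clt} to $\xi=(e_1(Z),\dots,e_M(Z))$ with $D=\sqrt M$. Then $\Sigma$ is the identity and $\E\|\xi\|^4\le M^2n^{1-2\iota}$. So the first term tends in law to $\mathcal N(0,A^2)$. By \eqref{inv}, the joint cumulants of the $W_l$ of orders $3$ to $8$ are $O(n^{-\iota})$. Hence $M^{-1}\sum_lW_l^4\to3$ in probability, and the third term is $o_P(1)$. Thus $\log\mathcal L\to\mathcal N(-A^2/2,A^2)$ in law.

By the Neyman--Pearson lemma and Le Cam's third lemma, a test of level $\alpha$ has average power at most $\Phi(A-z_\alpha)+o(1)$ over these alternatives. Let $N\to\infty$ and $\delta\to0$. Then let $\theta\to\bar\theta$ for (c), or take $\eta=\eta_0$ for (d). Together with part (a) and Section \ref{upper}, this proves Theorem \ref{main}. \qed

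\section{Conclusions}\label{sec4}

When the noise variance is at least $s^2$, testing a normal/exponential or normal/gamma SFM against all inefficiency laws has the same limiting minimax power as a chi--squared problem with $2\theta(\log n)^{3/2}/(3\pi s)$ degrees of freedom. A test based on the local CF attains this power while keeping its level in finite samples.

The power statements are asymptotic, and their error terms decrease slowly. We have not studied finite--sample power or the numerical search over $\vartheta$ in \eqref{test}. Separation is measured on the composed error, and not on the law of $u$ itself. For half--normal inefficiency the level and consistency results carry over, but the exponential tail used in \eqref{area} is absent and the minimax power is not determined here.

\section*{Appendices}
\appendix

\section{Proof of Lemmas \ref{basic} and \ref{clt}}\label{appA}

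\begin{proof}[Proof of Lemma \ref{basic}]
(i) We have $f(z)=\E\phi_\sigma(z-u)$. As $z\to\infty$, the event $u<z/2$ contributes $O(e^{-cz^2})$. By dominated convergence on its complement, the ratio of $f$ to the gamma density tends to $e^{\sigma^2/(2\theta^2)}$, uniformly in $\eta$. Positivity and continuity give the first claim. For $z\le0$, the inequality $u\ge0$ gives $f'\ge|z|f/\sigma^2$, and $f(z)\ge\PP(u\le1)\phi_\sigma(|z|+1)$. Integration gives $F\le Cf$ on $z\le0$ and $1-F\le Cf$ on $z\ge0$. For the last claim, apply these bounds on each half--line at the point of $\{f\le y\}$ nearest to zero.

(ii) For $g=\phi_s*G$, split the integral defining $g'(z)$ at $|z-y|=2s\sqrt L$. This gives $|g'|\le C\sqrt L(g+1/n)$, a familiar bound for normal mixtures (cf.\ Jiang and Zhang, 2009). Each derivative of $f_\eta(z)$ is the expectation of $\phi_\sigma(z-u)$ times a polynomial in $u$, $\log u$ and $z-u$ with bounded coefficients. The $L^1$ bound follows. The event $u+|\log u|+|z-u|\le L^2$ contributes at most $L^Cf(z)$, and its complement contributes $O(e^{-cL^2})$.

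(iii) The shift $\mu$ is bounded by tightness, so both laws have uniformly exponential tails. Integrate by parts and truncate at $|z|=CL$. The first four moments are then seen to differ by $O(L^5/\sqrt n)$. The first four cumulants are $\mu+\kappa\theta$, $\sigma^2+\kappa\theta^2$, $2\kappa\theta^3$ and $6\kappa\theta^4$. On a compact parameter set, the parameters are Lipschitz functions of these.

(iv) The laws are infinitely divisible with L\'evy density $\kappa e^{-x/\theta}/x$, $x>0$. Weak convergence implies convergence of the L\'evy masses of $(1,2)$ and $(2,3)$. Their ratio is strictly monotone in $\theta$, so $\theta_k$ and then $\kappa_k$ converge. The CFs then give convergence of $\mu_k$ and $\sigma_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clt}]
Put $\bar\xi_j=\xi_j-\E\xi$ and $\bar\Sigma=\Sigma-\E\xi\otimes\E\xi$. Then $0\le\bar\Sigma\le\Sigma$ and $\|\E\xi\|^2\le\|\Sigma\|=o(D)$. The diagonal part $n^{-1}\sum_j\|\bar\xi_j\|^2$ of $\|\G\|^2$ has mean $\tr\Sigma-o(D)$ and variance $o(D^2)$. The rest is $U_n=(2/n)\sum_{i<j}h_{ij}$, with $h_{ij}=\langle\bar\xi_i,\bar\xi_j\rangle$. It has mean zero and variance $2(1-1/n)\tr\bar\Sigma^2$, which is asymptotic to $2\tr\Sigma^2$ if $\tr\Sigma^2\asymp D^2$.

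By de Jong (1987, Proposition 3.2), such a degenerate statistic, divided by its standard deviation, is asymptotically standard normal provided that
\[
n^{-2}\E h_{12}^4,\qquad n^{-1}\E h_{12}^2h_{13}^2,\qquad\E h_{12}h_{23}h_{34}h_{41}
\]
are $o((\E U_n^2)^2)$. They are at most $(n^{-1}\E\|\bar\xi_1\|^4)^2$, $\|\Sigma\|^2n^{-1}\E\|\bar\xi_1\|^4$ and $\|\Sigma\|^2\tr\Sigma^2$, respectively. All three are $o(D^4)$.
\end{proof}

\section{Proof of Lemmas \ref{band} and \ref{drift}}\label{appB}

\begin{proof}[Proof of Lemma \ref{band}]
By Lemma \ref{basic}(i), $\omega(\cdot-x)\psi$ vanishes unless $x$ lies in the range covered by $\Omega$, which has length $O(L)$. By Plancherel's theorem it suffices to prove, for each such $x$, that
\begin{equation}\label{goal}
\int_{|t|>\tau(x)}\Big|\int e^{itz}\omega(z-x)m(z)(g-f)(z)\,dz\Big|^2dt\le\frac1{nL^2}.
\end{equation}
Write $h,\Lambda,\tau$ for the values at $x$. If $x\ge0$, take $\omega_0=\omega(\cdot-x)m$ and $y=x$. If $x<0$, use a smooth partition of unity at scale $h$ to split $\omega(\cdot-x)m$ into $O(\sqrt L)$ pieces $\omega_0$, each supported in an interval $[y-h,y+h]$.

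A nonzero piece has a point of its support with $nf>L^{2/3}$. Lemma \ref{basic}(i) for $x\ge0$, and (ii) for $x<0$, then give
\begin{equation}\label{local}
1/n\le f(y)\le L^Ce^{-x_+/\theta'},\qquad f(z)\le Cf(y)e^{C|z-y|/h}\quad(z\in\R),
\end{equation}
and $f\asymp f(y)$ on $[y-h,y+h]$. The function $f$ is entire, with $|f(z+iz')|\le e^{z'^2/(2s^2)}f(z)$. Cauchy's estimate gives $|f^{(l)}|\le C_lh^{-l}f(y)$ on this interval. As a function of $f$, the weight $m$ has $l$th derivative at most $C_lf^{-1/2-l}$ in absolute value. Hence $|\omega_0^{(l)}|\le C_lh^{-l}f(y)^{-1/2}$.

Put $\Gamma(z)=\exp\{-(z-y)^2/(2h^2\log L)\}$. The function $\omega_1=\omega_0/\Gamma$ obeys the same derivative bounds as $\omega_0$. So its Fourier transform satisfies
\begin{equation}\label{window}
|\widehat\omega_1(t)|\le C_l\,hf(y)^{-1/2}(1+h|t|)^{-l}\qquad\text{for every }l .
\end{equation}
Let $\Psi$ be the Fourier transform of $\Gamma(g-f)$. From $g\le2f+2(\sqrt g-\sqrt f)^2$ and \eqref{local},
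\[
\int\Gamma(f+g)\le3\int\Gamma f+2H^2\le L^Cf(y).
\]
This gives two bounds. First, by the Cauchy--Schwarz inequality,
\[
|\Psi(t)|\le H\Big(2\int\Gamma(f+g)\Big)^{1/2}\le L^C\sqrt{f(y)/n}.
\]
Second, $\Gamma f$ and $\Gamma g$ are positive mixtures of normal densities with variance $\Lambda^{-2}$, so
\[
|\Psi(t)|\le L^Cf(y)e^{-t^2/(2\Lambda^2)} .
\]
Let $\ell=(L-x_+/\theta')_+^{1/2}$ and $\tau_0=\Lambda(\ell+L^{1/4}/2)$. By \eqref{local}, $f(y)e^{-\ell^2}\le L^C/n$. The two bounds therefore yield
\[
\|\Psi1_{|t|\le\tau_0}\|_2\le L^C\sqrt{f(y)/n},\qquad\|\Psi1_{|t|>\tau_0}\|_2\le L^Ce^{-\sqrt L/8}\sqrt{f(y)/n}.
\]

The transform of $\omega_0(g-f)$ is $\widehat\omega_1*\Psi/2\pi$. Also $h(\tau-\tau_0)\ge L^{1/4}/(2\sqrt{\log L})\ge L^{1/5}$. Young's inequality and \eqref{window} give
\begin{align*}
\|(\widehat\omega_1*\Psi)1_{|t|>\tau}\|_2
&\le\|\widehat\omega_11_{|t|>\tau-\tau_0}\|_1\|\Psi1_{|t|\le\tau_0}\|_2+\|\widehat\omega_1\|_1\|\Psi1_{|t|>\tau_0}\|_2\\
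&\le C_lL^Cn^{-1/2}\big(L^{(1-l)/5}+e^{-\sqrt L/8}\big).
\end{align*}
The exponent $C$ does not depend on $l$. Taking $l$ large and summing over the pieces proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{drift}]
Put $q=a^2g/f$. Then $\Sigma=\mathcal Vq\mathcal V^*$, so $\|\Sigma\|\le\sup q$.

(i) Assume first that $nH^2\le L^2$. Write $g_+=g+1/n$ and $f_+=f+1/n$. Every interval of length $r$ contains a point where $|\sqrt{g_+}-\sqrt{f_+}|\le H/\sqrt r$. By Lemma \ref{basic}(ii), for $r\le L^{-1/2}$ we therefore have everywhere
\[
|\sqrt{g_+}-\sqrt{f_+}|\le H/\sqrt r+Cr\sqrt L(\sqrt{g_+}+\sqrt{f_+}).
\]
Take $r=c/\sqrt L$ with $c$ small, and then $r=1/L$. This gives
\begin{equation}\label{ratio}
\sup q\le C(1+L^{-1/6}nH^2),\qquad g/f=1+O(L^{-1/2})\ \text{ on }\{nf\ge L^4\}.
\end{equation}
Now $\psi^2=a^2(1+\sqrt{g/f})^2(\sqrt g-\sqrt f)^2$. The factor $a^2(1+\sqrt{g/f})^2$ is at least $4$ where $2L^{2/3}\le nf\le L^4$, because $a=2$ there. It is at least $4-o(1)$ where $nf\ge L^4$, by \eqref{ratio}. The remaining set contributes $O(L^{7/10})$ to $nH^2$, by \eqref{tail} and Lemma \ref{basic}(i). Lemma \ref{band} now gives the bound on $\Delta$. Then \eqref{ratio} gives $\sup q\le CL^{-1/6}D$.

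If $nH^2>L^2$, choose $t\in(0,1)$ such that $g_t=f+t(g-f)\in\mathcal G$ has $nH^2(g_t,f)=L^2$. This density satisfies \eqref{tail}, so the first case applies to it. With obvious notation, $\Delta=\Delta_t/t^2\ge(4-o(1))L^2$ and $\sup q\le\sup q_t/t\le CL^{-1/6}\Delta$.

(ii) By (i), $nH^2\le\min(D,L^2)$, so \eqref{ratio} and Lemma \ref{band} apply. The set $\{a>0\}$ is covered by
\[
J_1=\{nf\ge2L^4\},\qquad J_0=\{L^{2/3}\le nf<2L^4\}.
\]
On $J_1$ we have $a=1$ and $q=1+o(1)$, and $|J_1|=O(L)$. By Lemma \ref{basic}(i), the positive part of $J_0$ lies within $O(\log L)$ of $\theta L$. On its negative part $(\log f)'\ge c\sqrt L$, so that part has length $O(\log L/\sqrt L)$. The bounds on $k$ give
\[
\int_{J_0}k\le C\sqrt L\log L,\qquad\int_{J_0}\frac{k^2}{nf}\le CL^{4/3}\log L,\qquad\int_{J_1}\frac{k^2}{nf}=o(1).
\]
Using $g-f\ge2\sqrt f(\sqrt g-\sqrt f)$ on $J_1$, we get
\[
\tr\Sigma-B=\int a^2k\,\frac{g-f}f\ge-4\int_{J_0}k-2\Big(nH^2\int_{J_1}\frac{k^2}{nf}\Big)^{1/2}=-o(D).
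\]
Using $g\le2f+2(\sqrt g-\sqrt f)^2$, we get
\[
\frac{\E\|\xi\|^4}n=\int\frac{a^4k^2g}{nf^2}\le CL^{4/3}\log L+CL^{2/3}nH^2=o(D^2).
\]

Finally put $k(z,z')=\langle\chi_z,\chi_{z'}\rangle$, so that $\tr\Sigma^2=\iint q(z)q(z')k(z,z')^2\,dz\,dz'$. Since
\[
\int k(z,z')^2dz'=\|\mathcal V^*\chi_z\|_2^2\le k(z),
\]
we have $\tr\Sigma^2\le\int q^2k$. By \eqref{area}, $J_1$ contributes at most $(1+o(1))K(\theta)$. On $J_0$ we have $q^2\le32+8L^{-2/3}n\psi^2$. By Lemma \ref{band}, $J_0$ therefore contributes at most $C\sqrt L\log L+8L^{1/3}(\Delta+1)=o(D^2)$.

For the reverse bound fix $\delta\in(0,1)$ and let $3\le z\le(1-\delta)\theta L$. Then $[z-2,z+2]\subset J_1$ and
\[
k(z,z')=\int\omega(z-x)\omega(z'-x)\frac{\sin(\tau(x)(z-z'))}{\pi(z-z')}\,dx .
\]
Uniformly in such $z$ and in $|x-z|\le1$, we have $\tau(z)\to\infty$ and $\tau(x)/\tau(z)\to1$. Hence $k(z,z+r/\tau(z))/\tau(z)\to\sin r/(\pi r)$, uniformly for bounded $r$. The square of this limit has integral $1/\pi$, so $\int_{J_1}k(z,z')^2dz'\ge(1-o(1))\tau(z)/\pi$. Integrating over $z$ and letting $\delta\to0$ gives $\tr\Sigma^2\ge(1-o(1))K(\theta)$.
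\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aigner, D., Lovell, C. A. K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. \emph{J. Econometrics} 6.
\item Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. \emph{Ann. Statist.} 47.
\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.
\item Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.} 35.
\item Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\item Chen, Y.-T. and Wang, H.-J. (2012). Centered-residuals-based moment estimator and test for stochastic frontier models. \emph{Econometric Rev.} 31.
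\item Cheng, M.-Y., Wang, S., Xia, L. and Zhang, X. (2024). Testing specification of distribution in stochastic frontier analysis. \emph{J. Econometrics} 239.
\item Daubechies, I. (1988). Time-frequency localization operators: a geometric phase space approach. \emph{IEEE Trans. Inform. Theory} 34.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75.
\item Ermakov, M. S. (1994). Minimax nonparametric testing of hypotheses on the distribution density. \emph{Teor. Veroyatnost. i Primenen.} 39.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37.
\item Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. \emph{Bernoulli} 20.
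\item Kopp, R. J. and Mullahy, J. (1990). Moment-based estimation and testing of stochastic frontier models. \emph{J. Econometrics} 46.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18.
\item Meeusen, W. and van den Broeck, J. (1977). Efficiency estimation from Cobb--Douglas production functions with composed error. \emph{Internat. Econom. Rev.} 18.
\item Meintanis, S. G. and Papadimitriou, C. K. (2022). Goodness-of-fit tests for stochastic frontier models based on the characteristic function. arXiv:2202.13445.
\item Papadimitriou, C. K., Meintanis, S. G., Andrade, B. B. and Tsionas, M. G. (2022). Specification tests for normal/gamma and stable/gamma stochastic frontier models based on empirical transforms. arXiv:2212.08867.
\item Pouet, C. (1999). On testing nonparametric hypotheses for analytic regression functions in Gaussian noise. \emph{Math. Methods Statist.} 8.
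\item Schmidt, P. and Lin, T.-F. (1984). Simple tests of alternative specifications in stochastic frontier models. \emph{J. Econometrics} 24.
\item Wang, W. S., Amsler, C. and Schmidt, P. (2011). Goodness of fit tests in stochastic frontier models. \emph{J. Productivity Anal.} 35.
\end{list}

\end{document}
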